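# Two hesitations suffice: sensitive discount optimality with unequal action times

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study finite Markov renewal decision problems in which every instantaneous action is given its own small time. The data are analytic at the origin, and no ergodic set consists of instantaneous actions only. We prove that a policy is $n$-discount optimal for all sufficiently small times if and only if it is so whenever at most two of these times are positive. This holds for every $n$, including Blackwell optimality, and two cannot be replaced by one. If such policies exist, they are exactly those which Weeda's scheme computes for a common time. For rational data one of them can be found, or their absence established, in polynomial time. For constant incomes at the instantaneous actions we give a version with explicit constants and, for unichain policies, a version for arbitrarily long times. If the times are required to be equal in prescribed pairs, no bounded number of hesitations suffices and verification is coNP-hard.

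KEY WORDS & PHRASES: *Markov renewal decision problems, instantaneous actions, hesitation, Blackwell optimality, Helly-type theorem.*

## 1. INTRODUCTION

The criteria of BLACKWELL [4] and VEINOTT [9] were carried over to Markov renewal programs by DENARDO [5]. WEEDA [10] observed that an action modelled as instantaneous takes a little time in practice, and asked for optimal policies which allow such hesitation. He gave all instantaneous actions a common time, expanded the income in this time and the interest rate, and optimized the coefficients lexicographically.

Different actions have no reason to take the same time, and this matters already in Weeda's example. If its two instantaneous actions take times $\varepsilon'$ and $\varepsilon''$, the two policies have gains $2/(1+2\varepsilon')$ and $2/(1+\varepsilon'')$. His preference for the second policy is reversed when $\varepsilon''>2\varepsilon'$. We therefore ask *which policies remain optimal when each instantaneous action hesitates for its own unknown time.*

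Perturbations with one parameter are treated by ALTMAN, AVRACHENKOV and FILAR [2]. For parametric transition probabilities, the optimality of a given policy can be checked in polynomial time when the number of parameters is fixed (WINKLER et al. [12]). With many parameters, certifying a regret bound is coNP-hard even if they vary independently (ENGELEN et al. [6]). We know of no earlier treatment of unequal hesitation times. Their number is unbounded, and one might expect to have to inspect every set of hesitating actions. Our main result, theorem 4.1, is that sets of size two are enough. The reason is that a delay only diminishes the weights of paths, so that the path product inequality for inverse M-matrices (WILLOUGHBY [11], JOHNSON and SMITH [8]) controls all interactions of three or more delays.

The following numerical example shows that pairs are needed. There are five states, and the ordinary actions take unit time.

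- State 4 is absorbing, with an ordinary action and no income.
- State 3 has an instantaneous action with income $1$, leading to state 4.
- States 1 and 2 each have an instantaneous action with income $-1$, leading to state 3.
- State 0 has two ordinary actions. *Policy 1* moves to state 1 without income. *Policy 2* earns $-\frac12$ at the end of the step and moves to state 2 or 3 with equal probabilities.

Let the action in state $k$ take time $\varepsilon_k$, let $s$ be the interest rate, and put $\delta_k=1-e^{-s\varepsilon_k}$. In state 0 the discounted incomes of the two policies differ by

$$v_1-v_2=e^{-s}\delta_3\left(\delta_1-\tfrac12\delta_2\right)=s^2\varepsilon_3\left(\varepsilon_1-\tfrac12\varepsilon_2\right)+O(s^3).\tag{1.1}$$

No single hesitation separates the policies, and a common hesitation selects policy 1. Nevertheless policy 2 is better when actions 2 and 3 alone hesitate.

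## 2. MODEL AND PRELIMINARIES

Let $J$ be the finite set of states and $K$ the disjoint union of the finite action sets $K(i)$. We write $i(k)$ for the state of action $k$. A *policy* $f$ selects an action $f(i)\in K(i)$ in each state. Action $k$ has a row vector $p_k$ of transition probabilities.

An *ordinary* action has mean time $\tau_k>0$, expected discounted income $g_k(s)$, and a row vector $q_k(s)$ of Laplace–Stieltjes transforms of its transition laws. The other actions are *instantaneous*. They form the set $A$ and have $\tau_k=0$.

Given a *hesitation vector* $\varepsilon\in[0,\infty)^A$, action $k\in A$ takes time $\varepsilon_k$ and then pays $G_k(\varepsilon_k)$, as in [10]. Thus

$$q_k=z_kp_k,\qquad g_k=z_kG_k(\varepsilon_k),\qquad z_k=1-\delta_k=e^{-s\varepsilon_k}.$$

We put $|\varepsilon|=\sum\varepsilon_k$, and $\varepsilon_k=\delta_k=0$ for $k\notin A$. The unit vectors are denoted by $e_k$.

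**2.1. ASSUMPTION.** The functions $G_k$, and the functions $q_k$ and $g_k$ of the ordinary actions, are analytic at $0$. Every policy uses an ordinary action in each ergodic set of its embedded chain.

The discounted income of a policy $h$ is $v_h=R_hg_h$, where $R_h=(I-q_h)^{-1}=\sum_r q_h^r$. For fixed $\varepsilon$ the matrix $R_h$ is meromorphic at $s=0$, and the following facts are standard (cf. [5]). The entry $R_h(i,j)$ vanishes if $j$ is not accessible from $i$. If $j$ is transient, it tends to the expected number of visits to $j$. If $j$ lies in an ergodic set $E$ with stationary vector $\pi$, then

$$R_h(i,j)=\frac{w_{iE}\,\pi_j}{sD_E}+O(1),\qquad D_E=\sum_{l\in E}\pi_l\left(\tau_{h(l)}+\varepsilon_{h(l)}\right),\tag{2.1}$$

where $w_{iE}$ is the probability of absorption in $E$. These facts use only that each $q_k$ is analytic, has the sign pattern of $p_k$, equals $p_k$ at $s=0$, and has sum $1-s(\tau_k+\varepsilon_k)+O(s^2)$.

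A function meromorphic at $s=0$ is called *positive* or *negative* according to its first nonzero Laurent coefficient. The index of that coefficient is its *order*. The function is *$t$-null* if it is identically zero or has order greater than $t$. It is *$t$-negative* if it is negative and not $t$-null.

**2.2. DEFINITION.** Let $n\in\{-1,0,1,\dots,\infty\}$. A policy $f$ is *$n$-discount optimal at* $\varepsilon$ if no component of $v_f-v_h$ is $n$-negative, for any policy $h$. The case $n=\infty$ is Blackwell optimality. The policy *allows hesitation at level $n$* if it is $n$-discount optimal at all sufficiently small $\varepsilon\ge0$. The set of such policies is denoted by $H(n)$.

Fix $f$ and define

$$y_k=g_k+q_kv_f,\qquad a_k=y_{f(i(k))}-y_k\qquad(k\in K).$$

The $a_k$ are Veinott's comparison functions, up to sign. With $a_h=(a_{h(i)})_{i\in J}$ we have

$$v_f-v_h=R_ha_h.\tag{2.2}$$

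The *tests belonging to* $h$ are the following pairs of a function and a level:

- $(a_{h(i)},\,n)$, for each state $i$;
- $\left(\sum_{j\in E}\pi_ja_{h(j)},\ n+1\right)$, for each ergodic set $E$ of $h$, with stationary vector $\pi$.

There are finitely many tests. Each test function has the form $T=uy$, where the row vector $u$ depends neither on $s$ nor on $\varepsilon$. The next lemma is a form of the classical optimality conditions of [5] and [9].

**2.3. LEMMA.** *Fix $\varepsilon$.*

(i) *The policy $f$ is $n$-discount optimal if and only if there is no test $(T,t)$ for which $T$ is $t$-negative.*

(ii) *All components of $v_f-v_h$ are $n$-null if and only if $T$ is $t$-null for every test $(T,t)$ belonging to $h$.*

PROOF. It suffices to treat finite $n$. If some $a_k$ is $n$-negative, let $h$ differ from $f$ only by using $k$. The component $i=i(k)$ of (2.2) is $R_h(i,i)a_k$. It is $n$-negative because $R_h(i,i)\ge1$.

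Suppose that no $a_k$ is $n$-negative, and consider component $i$ of (2.2) for an arbitrary $h$. A transient state contributes at least $-O(s^{n+1})$. Let $E$ be an ergodic set accessible from $i$. If some $a_{h(j)}$ with $j\in E$ is not $n$-null, then both the contribution of $E$ and the test function of $E$ are positive. Otherwise $E$ contributes

$$\frac{w_{iE}}{sD_E}\sum_{j\in E}\pi_ja_{h(j)}+O(s^{n+1}).$$

This proves sufficiency in (i) and (ii). Taking $i\in E$ completes the proof of necessity in (i). Necessity in (ii) follows from $a_h=(I-q_h)(v_f-v_h)$ and $\pi(I-q_h)=O(s)$. $\square$

## 3. A TWO-ACTION EXPANSION FOR A FIXED POLICY

Throughout this section $f$ and a test function $T=uy$ are fixed. Let $M$ be the $K\times K$ matrix in which $M_{kl}$ is the $j$-th entry of $q_k(s,0)$ if $l=f(j)$, and is zero if $f$ does not use $l$. With $\Delta=\operatorname{diag}(\delta_k)$ we have $y=g+(I-\Delta)My$. Put

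$$N=(I-M)^{-1},\quad \Gamma=MN,\quad N^\varepsilon=\bigl(I-(I-\Delta)M\bigr)^{-1},\quad \Gamma^\varepsilon=MN^\varepsilon .$$

Then $0\le\Gamma^\varepsilon\le\Gamma=N-I$. If $l=f(j)$, then $\Gamma^\varepsilon_{kl}$ is the $j$-th entry of $q_k(s,0)R_f(s,\varepsilon)$. In particular $sN_{kk}$ is bounded as $s\downarrow0$.

The following is the path product inequality of [8] and [11], in the form that we need.

**3.1. LEMMA.** $\Gamma_{jl}\Gamma_{lk}\le N_{ll}\Gamma_{jk}$ *for all $j,k,l\in K$.*

PROOF. The entry $\Gamma_{jl}$ is the total $M$-weight of the paths of positive length from $j$ to $l$. Let $\Phi$ be the weight of those which, after their start, meet $l$ only at their end. Then $\Gamma_{jl}=\Phi N_{ll}$. Continuing these paths from $l$ to $k$ produces distinct paths from $j$ to $k$, so $\Phi\Gamma_{lk}\le\Gamma_{jk}$. $\square$

Put $U=uN$ and

$$b_k=z_k\bigl(G_k(\varepsilon_k)-G_k(0)\bigr)-\delta_k\,y_k(s,0)\qquad(k\in A),\tag{3.1}$$

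with $b_k=0$ for $k\notin A$. The *terms* of $T$ are

$$T_0=T(s,0),\qquad T_k=U_kb_k,\qquad T_{jk}=-U_j\delta_j\Gamma_{jk}b_k\qquad(j,k\in A,\ j\ne k).$$

Each term involves at most two hesitation times.

**3.2. THEOREM.** *Let $\theta=\sum_k\delta_kN_{kk}$. For $s>0$,*

$$T(s,\varepsilon)=T_0+\sum_k\lambda_kT_k+\sum_{j\ne k}\lambda_{jk}T_{jk},\tag{3.2}$$

*where $\lambda_k=1-\delta_k\Gamma^\varepsilon_{kk}$ and $\lambda_{jk}=\Gamma^\varepsilon_{jk}/\Gamma_{jk}$ lie in $[1-\theta,1]$. (We read $0/0$ as $1$.) Moreover*

$$|T_{jk}T_{kj}|\le(\delta_jN_{jj})(\delta_kN_{kk})\,|T_jT_k|.\tag{3.3}$$

PROOF. Subtracting the equations for $y(s,\varepsilon)$ and $y(s,0)$ gives $y(s,\varepsilon)-y(s,0)=N^\varepsilon b$. The resolvent identity reads $N^\varepsilon=N-N\Delta\Gamma^\varepsilon$. Hence $T=T_0+Ub-U\Delta\Gamma^\varepsilon b$, which is (3.2).

Clearly $0\le\delta_k\Gamma^\varepsilon_{kk}\le\theta$. By the resolvent identity and lemma 3.1,

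$$0\le\Gamma_{jk}-\Gamma^\varepsilon_{jk}=\sum_l\Gamma_{jl}\delta_l\Gamma^\varepsilon_{lk}\le\theta\,\Gamma_{jk}.$$

Finally, $T_{jk}T_{kj}=\delta_j\delta_k\Gamma_{jk}\Gamma_{kj}T_jT_k$, and $\Gamma_{jk}\Gamma_{kj}\le N_{jj}N_{kk}$ by lemma 3.1. $\square$

The higher interactions thus alter each term only by a factor near one. We next show that the terms cannot cancel to leading order.

The function $b_k$ is analytic in $(s,\varepsilon_k)$ at the origin and vanishes for $\varepsilon_k=0$. If it is not identically zero, its first nonvanishing coefficient in $s$ has a zero of some order $m_k\ge1$ at $\varepsilon_k=0$. If $b_k\equiv0$, put $m_k=1$. Every term $X$ which is not identically zero therefore satisfies, for each fixed small $\varepsilon$,

$$X=s^{o(X)}\Bigl(c_X\,\varepsilon^{\alpha(X)}\bigl(1+O(|\varepsilon|)\bigr)+O(s)\Bigr),\qquad c_X\ne0,\tag{3.4}$$

with exponent vectors

$$\alpha(T_0)=0,\qquad\alpha(T_k)=m_ke_k,\qquad\alpha(T_{jk})=e_j+m_ke_k .$$

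We put $o(X)=\infty$ if $X\equiv0$. The *support* of $X$ is that of $\alpha(X)$. The term vanishes whenever a coordinate of $\varepsilon$ in its support is zero. Since $\delta_kN_{kk}$ is bounded as $s\downarrow0$, inequality (3.3) gives

$$o(T_{jk})+o(T_{kj})\ge o(T_j)+o(T_k).\tag{3.5}$$

**3.3. DEFINITION.** For $S\subseteq A$, let $o_S$ be the least order of a term supported in $S$. If $o_S$ is finite, let $\mathcal X_S$ be the set of terms supported in $S$ which have this order. A term $X\in\mathcal X_S$ is *leading for $S$* if $\alpha(X)$ is minimal, in the componentwise order, among the exponents of $\mathcal X_S$.

Let $\varepsilon$ be small and supported in $S$. If $o_S=\infty$, then $T(\cdot,\varepsilon)\equiv0$. Otherwise we use that the $\lambda$'s are bounded meromorphic functions of $s$, whose limits at $s=0$ are $1+O(|\varepsilon|)$. By (3.2) and (3.4),

$$T=s^{o_S}\bigl(L_S(\varepsilon)+O(s)\bigr),\qquad L_S(\varepsilon)=\sum_{X\in\mathcal X_S}c_X\,\varepsilon^{\alpha(X)}\bigl(1+O(|\varepsilon|)\bigr).\tag{3.6}$$

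Fix an integer $m\ge\max m_k$. The *probes* are the following curves with parameter $\eta>0$:

$$\varepsilon=0,\qquad\varepsilon=\eta e_k,\qquad\varepsilon=\eta e_k+\eta^{m+1}e_j\quad(j\ne k).$$

**3.4. LEMMA.** *Let $o_S<\infty$.*

(i) *If $c_X>0$ for all leading terms $X$, then $L_S(\varepsilon)>0$ for all sufficiently small $\varepsilon$ with support exactly $S$.*

(ii) *If $c_X<0$ for some leading term $X$, then $L_S<0$ for all small $\eta$ along a probe supported in $S$. This remains true if the other coordinates in $S$ are given the value $\eta^{2m+2}$.*

PROOF. (i) The monomial of a non-leading member of $\mathcal X_S$ is $O(|\varepsilon|)$ times that of a leading one. So the leading terms dominate (3.6).

(ii) If $X=T_0$, take $\varepsilon=0$. If $X=T_k$, then $T_0\notin\mathcal X_S$, and $X$ is the only member of $\mathcal X_S$ which survives at $\eta e_k$.

Let $X=T_{jk}$, and take $\varepsilon=\eta e_k+\eta^{m+1}e_j$. The terms $T_0$ and $T_k$ have smaller exponents than $X$, so they are not in $\mathcal X_S$. Thus $o(T_k)>o_S$, while $o(T_j)\ge o_S$. By (3.5), $T_{kj}\notin\mathcal X_S$. The only remaining competitor is $T_j$, and it can belong to $\mathcal X_S$ only if $m_j\ge2$. Its monomial is then at most $\eta^{2m+2}$, whereas that of $X$ is $\eta^{m+1+m_k}\ge\eta^{2m+1}$. Hence $X$ determines the sign.

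In all three cases the monomial of $X$ is at least $\eta^{2m+1}$, and filling in the other coordinates adds only terms which are $O(\eta^{2m+2})$. $\square$

## 4. THE COMPUTATION OF POLICIES WHICH ALLOW HESITATION

**4.1. THEOREM.** *Under assumption 2.1, the following are equivalent for every policy $f$ and every $n\in\{-1,0,\dots,\infty\}$.*

(a) *$f$ is $n$-discount optimal at all sufficiently small $\varepsilon\ge0$.*

(b) *$f$ is $n$-discount optimal at all sufficiently small $\varepsilon\ge0$ with at most two positive coordinates.*

(c) *$f$ is $n$-discount optimal along every probe, for all sufficiently small $\eta$.*

(d) *For every test $(T,t)$ and every $S\subseteq A$ with $o_S$ finite and at most $t$, all leading terms for $S$ have $c_X>0$.*

PROOF. Evidently (a) implies (b), and (b) implies (c). If (d) fails, lemma 3.4(ii) makes a test function $t$-negative along a probe. Then (c) fails by lemma 2.3(i).

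Assume (d), and let $\varepsilon$ be small with support $S$. If $o_S$ is infinite or greater than $t$, then $T$ is $t$-null. Otherwise $T$ is positive by lemma 3.4(i). There are finitely many tests and sets $S$, so one bound on $|\varepsilon|$ serves for all of them. Lemma 2.3(i) gives (a). $\square$

Let $W(n)$ be the set of policies which are $n$-discount optimal at $\varepsilon=(\eta,\dots,\eta)$ for all sufficiently small $\eta>0$. An optimal policy exists for each $\eta$ by [5], and the Laurent coefficients are analytic in $\eta$. So $W(n)$ is non-empty, and it consists of the policies which maximize Weeda's coefficients lexicographically. It is the set $F(n,\infty)$ of [10].

**4.2. THEOREM.** *Under assumption 2.1, either $H(n)=\emptyset$ or $H(n)=W(n)$.*

PROOF. Clearly $H(n)\subseteq W(n)$. Let $f\in H(n)$ and $h\in W(n)$, and form the tests with respect to $f$.

At a small point $(\eta,\dots,\eta)$ both policies are $n$-discount optimal, so $v_f-v_h$ is $n$-null there. By lemma 2.3(ii), each test $(T,t)$ belonging to $h$ is $t$-null at this point. If its $o_A$ were finite and at most $t$, condition (d) and lemma 3.4(i) would give $T$ the exact order $o_A$, a contradiction.

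Hence all terms of $T$ are $t$-null, and $T$ is $t$-null at every small $\varepsilon$. By lemma 2.3(ii) again, $v_f-v_h$ is $n$-null at every small $\varepsilon$. Thus $h\in H(n)$. $\square$

So Weeda's scheme solves the problem with unequal times whenever that problem has a solution. It remains to decide whether it has one.

We say that the data are *rational* if the $p_k$ are rational, the ordinary $q_k$ and $g_k$ are rational functions over $\mathbb Q$, and the $G_k$ are polynomials over $\mathbb Q$. Polynomials are given by their full lists of coefficients. This covers exponential and phase-type ordinary times with rational parameters.

**4.3. THEOREM.** *For rational data satisfying assumption 2.1, and any $n$, one can decide in polynomial time whether a given policy lies in $H(n)$. One can also find a member of $H(n)$, or establish that there is none, in polynomial time.*

PROOF. We first remove the exponentials. Write $y_k(s,0)=\gamma/s+r(s)$ with $r$ analytic. By (3.1), the first nonvanishing coefficient of $b_k$ in $s$ is found as follows.

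- The constant coefficient is $G_k(\varepsilon_k)-G_k(0)-\gamma\varepsilon_k$.
- If this vanishes identically and $\gamma\ne0$, then $b_k=-s\left(\frac12\gamma\varepsilon_k^2+r(0)\varepsilon_k\right)+O(s^2)$.
- If it vanishes identically and $\gamma=0$, then $b_k=-\delta_kr(s)$.

Thus $m=\max(2,\max_k\deg G_k)$ serves for all policies. Moreover, the quantities $o(X)$, $\alpha(X)$ and $c_X$ depend on $z_k$ only through its Taylor polynomial of degree two. Replace $z_k$ by

$$\tilde z_k=\left(1+s\varepsilon_k+\tfrac12s^2\varepsilon_k^2\right)^{-1},$$

which has the same such polynomial. The preceding proofs remain valid for the modified problem, and condition (d) is unchanged. So $H(n)$ is unchanged.

Next consider a probe or the diagonal $\varepsilon=(\eta,\dots,\eta)$. We compute a policy which is Blackwell optimal along this curve for all small $\eta$. We use the familiar device of an explicit small interest rate (see [1] and its references).

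By Cramer's rule, the comparison functions of every policy are quotients of integer polynomials in $(s,\eta)$. There is a polynomially bounded $d$ such that these polynomials have degree at most $d$ and coefficients of total modulus at most $2^d$. At the point

$$\eta_0=2^{-d-1},\qquad s_0=\eta_0^{\,d+1},$$

each of them has the sign of its first coefficient, the monomials being ordered first by the power of $s$ and then by that of $\eta$. Solve the discounted problem at $(s_0,\eta_0)$ by linear programming. The resulting policy $h$ has non-negative comparison functions at this point. They are therefore non-negative for each small $\eta$ and all sufficiently small $s$, as required.

A policy $f$ is $n$-discount optimal along the curve exactly when the rational functions $v_h-v_f$ are $n$-null in $s$. This is checked in polynomial time by computing determinants in two variables. There are $|A|^2+1$ probes, so theorem 4.1 gives the first assertion.

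For the second assertion, apply this check to the policy computed for the diagonal. By theorem 4.2 for the modified problem, it passes unless $H(n)$ is empty. $\square$

**4.4. REMARK.** One may prefer to require optimality only at strictly positive small $\varepsilon$. By lemma 3.4, the resulting set $H^+(n)$ is characterized by condition (d) for the single set $S=A$. Theorems 4.2 and 4.3 hold for $H^+(n)$ with the same proofs, once the zero coordinates of the probes are replaced by $\eta^{2m+2}$.

We return to the numerical example. Let $f$ be policy 1, and let $T$ be the comparison function of the other action in state 0. Here

$$U_1=e^{-s},\quad U_2=-\tfrac12e^{-s},\quad U_3=0,\qquad b_1=b_2=0,\quad b_3=-\delta_3 .$$

The only nonzero terms are $T_{13}=e^{-s}\delta_1\delta_3$ and $T_{23}=-\frac12e^{-s}\delta_2\delta_3$, in agreement with (1.1). Both have order 2, and the second is a negative leading term. So both policies allow hesitation at the levels $n\le1$. For $n\ge2$ the set $W(n)$ consists of policy 1, and $H(n)=H^+(n)=\emptyset$. In particular, "two" cannot be replaced by "one" in theorem 4.1.

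## 5. HESITATION TIMES OF FINITE SIZE

In this section assumption 2.1 remains in force and all $G_k$ are constant. Then $b_k=-\delta_ky_k(s,0)$. For a unichain policy the restriction to small times can be dropped.

**5.1. THEOREM.** *Let the $G_k$ be constant and let $f$ have one ergodic set. If $f$ is $n$-discount optimal at every $\varepsilon\in[0,\infty)^A$ with at most two positive coordinates, then it is $n$-discount optimal at every $\varepsilon\in[0,\infty)^A$.*

PROOF. Fix a test $(T,t)$ and a set $S$ with $o_S$ finite and at most $t$. It suffices to show that $T$ is positive at every $\varepsilon$ with support $S$.

Now all $m_k$ equal $1$, and (3.4) holds for every $\varepsilon$ without the factor $1+O(|\varepsilon|)$. Let $c_0,c_k,c_{jk}$ be the coefficients of the terms in $\mathcal X_S$, and zero for the other terms. Let $C$ be the set of instantaneous actions used in the ergodic set of $f$. Write the denominator in (2.1) as

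$$D=\tau+\sum_{k\in C}\pi_k\varepsilon_k,\qquad\tau>0,$$

where $\pi_k$ is the stationary probability of $i(k)$.

By (2.1), as $s\downarrow0$ we have $\lambda_{jk}\to\tau/D$ and $\lambda_k\to1-\pi_k\varepsilon_k/D$ for $k\in C$. For $k\notin C$ both factors tend to $1$, and $\Gamma_{jk}=0$ if $j\in C$. Hence, for $\varepsilon$ supported in $S$, the coefficient $L_S$ of $s^{o_S}$ in $T$ satisfies

$$DL_S=D\Bigl(c_0+\sum_{k\notin C}c_k\varepsilon_k+\sum_{j,k\notin C}c_{jk}\varepsilon_j\varepsilon_k\Bigr)+\sum_{k\in C}(D-\pi_k\varepsilon_k)c_k\varepsilon_k+\tau\sum_{k\in C,\ j\ne k}c_{jk}\varepsilon_j\varepsilon_k .$$

This polynomial is affine in each variable and has degree at most three. By hypothesis and lemma 2.3(i), it is non-negative whenever at most two variables are positive. Letting these variables tend to infinity shows that all its coefficients of degree at most two are non-negative.

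A cubic monomial has the form $\varepsilon_j\varepsilon_k\varepsilon_l$ with $j,k\notin C$ and $l\in C$. Its coefficient is $\pi_l/\tau$ times that of $\varepsilon_j\varepsilon_k$. So all coefficients are non-negative. By lemma 3.4 they are not all zero. Hence $L_S>0$ at every $\varepsilon$ with support $S$. $\square$

The unichain hypothesis cannot be omitted. Let one action lead with equal probabilities to $r$ closed cycles, each consisting of a unit-time action with income $1$ and an instantaneous action without income. Let the only alternative yield gain $1/(2r)$. The first action has gain $r^{-1}\sum_k(1+\varepsilon_k)^{-1}$. It is strictly better as long as at most $r-1$ actions hesitate, but not when all $r$ hesitate long enough.

The next theorem concerns a fixed interest rate and any chain structure. Its constants do not depend on the number of states or actions. A policy is *$s$-optimal* if it maximizes the discounted income at rate $s$ in every state.

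**5.2. THEOREM.** *Let the $G_k$ be constant, and let $s,\eta>0$ satisfy $8s\eta N_{kk}\le1$ for all $k\in A$. If $f$ is $s$-optimal at the points $0$, $\eta e_k$ and $\eta(e_j+e_k)$ with $j\ne k$, then it is $s$-optimal at every $\varepsilon\ge0$ with $|\varepsilon|\le\eta/3$.*

PROOF. By (2.2), $s$-optimality means that all $a_k$ are non-negative. Let $T$ be one of them, and let $T_k,T_{jk}$ now denote the values of its terms at hesitation times $\eta$. We write $x^+$ and $x^-$ for the positive and negative parts of $x$. We have $T_0\ge0$. Put $Y_k=T_0+T_k^+$ and $Y=Y_j+Y_k$.

At $\eta e_k$ we have $\theta\le\frac18$, so (3.2) gives $T_k^-\le\frac87T_0$. Hence $|T_k|\le\frac87Y_k$, and (3.3) yields

$$\min\bigl(|T_{jk}|,|T_{kj}|\bigr)\le\tfrac18\sqrt{|T_jT_k|}\le\tfrac1{14}Y.$$

At $\eta(e_j+e_k)$ we have $\theta\le\frac14$, so

$$\tfrac34\bigl(T_{jk}^-+T_{kj}^-\bigr)\le Y+T_{jk}^++T_{kj}^+ .$$

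If neither of the two terms is positive, their negative parts sum to at most $\frac43Y$. If they have opposite signs, then either the negative or the positive one has modulus at most $\frac1{14}Y$. In every case

$$T_{jk}^-+T_{kj}^-\le\tfrac{10}7\,(Y_j+Y_k).$$

Now let $|\varepsilon|\le\eta/3$, and put $\rho_k=\delta_k/(1-e^{-s\eta})$. Since $s\eta\le\frac18$, we have $\rho_k\le\frac{16}{15}\varepsilon_k/\eta$. So $\sigma=\sum\rho_k\le\frac12$ and $\theta\le\sigma/8$. The terms at $\varepsilon$ are $\rho_kT_k$ and $\rho_j\rho_kT_{jk}$. With $P=\sum\rho_kT_k^+$, theorem 3.2 gives

$$T(s,\varepsilon)\ge\left(1-\tfrac87\sigma\right)T_0+\left(1-\tfrac18\sigma\right)P-\tfrac{10}7\sigma(\sigma T_0+P)\ge0.\qquad\square$$

Since $sN_{kk}$ is bounded near $s=0$, one value of $\eta$ meets the size condition for all small $s$. For constant $G_k$, pairs therefore also decide whether $f$ is $s$-optimal on a full neighbourhood of the origin in the variables $s>0$ and $\varepsilon\ge0$.

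## 6. LINKED HESITATION TIMES

The results above depend on the freedom to vary each time separately. The smallest departure from this freedom destroys them.

**6.1. THEOREM.** *Suppose that the instantaneous actions are grouped in pairs, and that $\varepsilon$ is admissible only if it is constant on each pair. Then it is coNP-hard to decide whether a given policy is Blackwell optimal at all sufficiently small admissible $\varepsilon$. For every $r$ there is an instance in which a policy fails this property but is Blackwell optimal whenever at most $r$ pairs hesitate. Both statements hold with rational data, constant $G_k$ and one ergodic set.*

PROOF. We use chords as in hardness proofs for induced paths (cf. BIENSTOCK [3]), and the standard representation of a sign by two copies of a state (cf. TURAKAINEN [7]).

Given a formula in conjunctive normal form, construct an acyclic graph with the following successive layers:

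1. a source;
2. a layer $\{x,\neg x\}$ for each variable $x$;
3. a single vertex $\mu$;
4. a layer for each clause, consisting of its literals;
5. a sink $\omega$.

Join consecutive layers completely. Add a *chord* from each literal before $\mu$ to each occurrence of its negation after $\mu$. The arcs leaving $\mu$ have sign $-1$ and all others have sign $+1$.

A path from source to sink either uses a chord and is positive, or passes through $\mu$ and is negative. A negative path chooses a truth assignment and one literal in each clause. No chord joins two of its vertices precisely when all the chosen literals are true.

We turn the graph into a decision problem in which all ordinary times are exponential with mean one. Put $\beta=1/(1+s)$. For each vertex $w$ and each $\sigma=\pm1$ there is a state $w^\sigma$. To *move from $w$ with sign $\sigma$* means to choose an arc $(w,w')$ uniformly and go to the copy of $w'$ with sign $\sigma\cdot\operatorname{sign}(w,w')$.

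For $w\ne\omega$, the action in $w^\sigma$ is ordinary and has no income. With probability $\frac12$ it moves from $w$ with sign $\sigma$. Otherwise it goes to an auxiliary state, whose instantaneous action has no income, takes time $\varepsilon_w$, and moves from $w$ with sign $-\sigma$. The two instantaneous actions at $w$ form a pair. In $\omega^\sigma$ an ordinary action pays $\sigma$ on completion and leads to an absorbing state without income.

By backward induction the value of $w^\sigma$ is $\sigma V_w$, where $V_\omega=\beta$ and

$$V_w=\tfrac12\beta\,\delta_w\cdot\operatorname*{average}_{(w,w')}\ \operatorname{sign}(w,w')\,V_{w'} .$$

Add one state with two ordinary actions without income, leading respectively to the positive copy of the source and to the absorbing state. The first action is Blackwell optimal exactly when $V_{\rm source}$ is not negative.

Now $V_{\rm source}$ is a sum over the paths whose vertices other than $\omega$ all hesitate. Each path contributes a function which has the sign of the path, and whose order is the number of these vertices.

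If the formula is unsatisfiable, every negative path contains the vertices of a shorter positive path. The contributions of least order, if any, are then positive for every $\varepsilon$. If the formula is satisfiable, let exactly the vertices of a chordless negative path hesitate. This path is the only contribution, and $V_{\rm source}$ is negative however small the times are. This proves hardness.

Finally, a failure requires a whole negative path to hesitate. A satisfiable formula with more than $r$ variables gives the second assertion. $\square$

## 7. REFERENCES

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R., *Sharper bounds on the thresholds for sensitive and Blackwell optimality*, arXiv:2610.10295 (2026).

[2] ALTMAN, E., AVRACHENKOV, K.E. and FILAR, J.A., *Asymptotic linear programming and policy improvement for singularly perturbed Markov decision processes*, Math. Methods Oper. Res. 49, p. 97–109 (1999).

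[3] BIENSTOCK, D., *On the complexity of testing for odd holes and induced odd paths*, Discrete Math. 90, p. 85–92 (1991).

[4] BLACKWELL, D., *Discrete dynamic programming*, Ann. Math. Statist. 33, p. 719–726 (1962).

[5] DENARDO, E.V., *Markov renewal programs with small interest rates*, Ann. Math. Statist. 42, p. 477–496 (1971).

[6] ENGELEN, K., JUNGES, S., PÉREZ, G.A. and SUILEN, M., *Adaptive policy portfolios for robust Markov decision processes*, arXiv:2608.17929 (2026).

[7] TURAKAINEN, P., *Generalized automata and stochastic languages*, Proc. Amer. Math. Soc. 21, p. 303–309 (1969).

[8] JOHNSON, C.R. and SMITH, R.L., *Path product matrices*, Linear and Multilinear Algebra 46, p. 177–191 (1999).

[9] VEINOTT, A.F., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40, p. 1635–1660 (1969).

[10] WEEDA, P.J., *Sensitive time and discount optimality in Markov renewal decision problems with instantaneous actions*, Report BW 59/76, Mathematical Centre, Amsterdam (1976).

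[11] WILLOUGHBY, R.A., *The inverse M-matrix problem*, Linear Algebra Appl. 18, p. 75–94 (1977).

[12] WINKLER, T., JUNGES, S., PÉREZ, G.A. and KATOEN, J.-P., *On the complexity of reachability in parametric Markov decision processes*, arXiv:1904.01503 (2019).
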